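# The Error Probability of AMP-Decoded Sparse Superposition Codes: Dependence on the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse superposition codes for the AWGN channel with block length $n$, $L$ sections of size $M$, a Gaussian design matrix and the exponentially decaying power allocation. At a fractional gap $\Delta\le1/2$ from capacity, the approximate message passing (AMP) decoder uses $T\asymp1/\Delta$ iterations. Rush and Venkataramanan bounded the probability that its section error rate exceeds $\epsilon$, losing a factor $(T!)^{17}(\log M)^{2T-1}$ in the exponent. We reduce this loss to a polynomial in $T$, assuming that $L\ge(\log M)^3$ and that $\Delta$ exceeds a large multiple of $\sqrt{\log\log M/\log M}$. For $\epsilon\ge\Delta$, the exponent is at least of order $L\min\{1/T,\sqrt{\log M}/T^3\}$.

We also prove a converse. For $\epsilon=\Delta$ and small $\Delta\ge(\log M)^{-1/4}$, the exponent is $L/T+ne^{-\Theta(T)}$, up to constants and a factor $\log\log M$ in the first term. Finally, for small $\Delta$ and $\epsilon\ge\Delta$, a decoder with a slightly inflated variance estimate has an exponent of order at least $n\Delta^{7/2}$.

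## I. Introduction

The additive white Gaussian noise (AWGN) channel with input power $P$ and noise variance $\sigma^2$ has capacity $\mathcal C=\frac12\log(1+P/\sigma^2)$. We scale so that $\sigma=1$, and write $\Delta=1-R/\mathcal C$ for a code of rate $R$.

Sparse superposition codes (SPARCs) are due to Joseph and Barron [1]. Their adaptive successive decoder [2] has an error exponent of order $L\Delta^2$, where $L$ is the number of sections. A soft-decision decoder [3] and AMP decoders [4], [5] followed. For AMP with $T$ iterations, Rush and Venkataramanan [6, Theorem 1] proved that the section error rate satisfies

$$
\mathbb P(\mathcal E_{sec}>\epsilon)\le K^{2T}(T!)^{11}\exp\Big\{-\frac{L\,(\epsilon\,\mathcal C/2-Pf_R(M))^2}{K^{2T}(T!)^{17}(\log M)^{2T-1}}\Big\},\tag{1.1}
$$

where $K$ is a constant and $f_R(M)$ is defined below. They expected the factorials to be unavoidable in an inductive proof, and noted that the true dependence on $T$ was unknown [6, Remark 4 and Sec. III-A].

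Losses of the same kind occur in [3] and in the analysis of spatially coupled SPARCs [7]. The general bounds of Reeves [8] grow as the $T$th power of a Lipschitz constant, which here is of order $\log M$. Li and Wei [9] handle polynomially many iterations, but for separable denoisers in spiked matrix models.

This paper gives upper and lower bounds on the dependence on $T$, for the code and decoder of [6].

### A. The codebook

The design matrix $A\in\mathbb R^{n\times ML}$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $nR=L\log M$. Its columns are indexed by $(\ell,j)\in[L]\times[M]$. The message vector $\beta_0$ has one uniformly placed non-zero entry $\sqrt{nP_\ell}$ in each section $\ell$, where

$$
P_\ell=(e^{2\mathcal C/L}-1)\,e^{2\mathcal C(1-\ell/L)} .
$$

These powers sum to $P$. The receiver observes $y=A\beta_0+w$, with $w\sim\mathcal N(0,I_n)$. Probabilities are over $A$, $\beta_0$ and $w$.

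### B. The AMP decoder

Starting from $\beta^0=0$ and $r^0=y$, step $t$ computes

$$
\begin{aligned}
r^t&=y-A\beta^t+\frac{r^{t-1}}{\tau_{t-1}^2}\Big(P-\frac{\|\beta^t\|^2}{n}\Big),\\
\beta^{t+1}_{\ell j}&=\sqrt{nP_\ell}\,p^{t+1}_{\ell j},\qquad p^{t+1}_{\ell j}\propto\exp\{\sqrt{nP_\ell}\,(\beta^t+A^*r^t)_{\ell j}/\tau_t^2\},
\end{aligned}\tag{1.2}
$$

where each $p^{t+1}_\ell$ is a probability vector. The $\tau_t$ come from state evolution: $\tau_0^2=1+P$ and

$$
\tau_{t+1}^2=1+\sum_\ell P_\ell\,\mathbb E\,\frac{\sum_{j\ge2}e^{\gamma_\ell Z_j}}{e^{\gamma_\ell(Z_1+\gamma_\ell)}+\sum_{j\ge2}e^{\gamma_\ell Z_j}},\qquad\gamma_\ell=\frac{\sqrt{nP_\ell}}{\tau_t},
$$

with $Z_1,\dots,Z_M$ i.i.d. standard normal. As in [6], the number of iterations is

$$
T=\min\{t:\tau_t^2\le1+Pf_R(M)\},\qquad f_R(M)=\frac{M^{-\kappa_2\Delta^2}}{\Delta\sqrt{\log M}}.
$$

We allow any fixed $\kappa_2\in(0,1/8]$, which includes the constant obtained in [6]. The decoder selects the largest entry of each section of $\beta^T$, and $\mathcal E_{sec}$ is the fraction of wrong selections.

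### C. Notation and assumptions

Put

$$
\mu=\sqrt{2\log M},\qquad\omega=\sqrt{\frac{\log\log M}{\log M}},\qquad\Gamma=\min\{\Delta,\ \Delta^3\sqrt{\log M}\}.
$$

The positive constants $c,K$, and those in $O(\cdot)$, depend only on $P$ and $\kappa_2$. They may change from line to line. For vectors, $O(\cdot)$ refers to the Euclidean norm. Throughout we assume

$$
M\ge16,\qquad L\ge(\log M)^3,\qquad K_0\,\omega\le\Delta\le1/2,\tag{1.3}
$$

where $K_0$ is a large constant, chosen after all the others. In particular, $M$ is large.

### D. Structure of the paper and main ideas

Section II gives estimates for state evolution, and Section III states the results. Section IV proves the upper bounds, Section V the converse, and Section VI the main lemma.

The wrong columns of a section form a random energy model [10], a connection also used in [4]. If the decoder lags behind its schedule by $\lambda$, then a fraction of order $\lambda$ of the sections are undecoded and in the low-temperature phase. Typically these add only $O(\lambda^2)$ to the squared error, so the lag is not amplified. However, at a cost of $O(\log\log M)$ nats each, they can be made to lock onto a wrong column. They then add order $\lambda$, and the lag grows geometrically. The first effect gives the upper bound and the second gives the converse.

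We use the Gaussian conditioning method of Bolthausen [11] and Bayati and Montanari [12], in the orthonormal-basis form of [13], [9]. Orthogonalized statistics, and the idea of bounding them uniformly over their weights, appear in the work of Barron and Joseph (see [2, Sec. II]).

## II. Estimates for state evolution

Define the threshold of section $\ell$, and the power left undecoded at noise level $\theta$, by

$$
\theta_\ell=\sqrt{nP_\ell}/\mu,\qquad D(\theta)=1+\sum_{\ell:\,\theta_\ell\le\theta}P_\ell .
$$

We have $P_\ell\asymp1/L$, and the numbers $\log\theta_\ell$ decrease in steps of $\mathcal C/L$. Up to errors $O(1/L)$, summing a geometric series gives

$$
\theta_L^2=\frac1{1-\Delta},\qquad\theta_1^2=\frac{1+P}{1-\Delta},\qquad D(\theta)=(1-\Delta)\theta^2\quad(\theta_L\le\theta\le\theta_1).\tag{2.1}
$$

Let $t_1=\min\{t:\tau_t<(1+\Delta/10)\theta_L\}$ and $\bar T=\lceil3\mathcal C/\Delta\rceil+3$.

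**Lemma 1.**

(a) For all $t$, $\tau_{t+1}^2=D(\tau_t)+O(\omega)$. For $t<t_1$, $\tau_{t+1}^2=(1-\Delta)\tau_t^2+O(\omega^2)$.

(b) $T-1\in\{t_1,t_1+1\}$, $\ \tau_{T-1}\le(1-\Delta/K)\theta_L$, and $1/(K\Delta)\le T\le\bar T$.

The proof is in Appendix C.

## III. Performance of the AMP decoder

**Theorem 1.** Assume (1.3), and let $\max\{M^{-c\Delta^2},L^{-1/2}\}\le\epsilon\le1$. Then

$$
\mathbb P(\mathcal E_{sec}>\epsilon)\le\exp\{-cn\epsilon\Delta^2\}+\exp\{-c(L\Gamma+ne^{-K/\Delta})\}.
$$

**Theorem 2.** Assume (1.3), and let $\Delta\le\epsilon\le c\sqrt\Delta$. Then

$$
\mathbb P(\mathcal E_{sec}>\epsilon)\ge\exp\{-K(L\epsilon\log\log M+ne^{-c/\Delta})\}.
$$

Since $T\asymp1/\Delta$ and $n\Delta^3\ge cL\Delta$, the two theorems combine as follows.

**Corollary 1.** Assume (1.3) and $(\log M)^{-1/4}\le\Delta\le c$. Then

$$
c\Big(\frac LT+ne^{-KT}\Big)\le-\log\mathbb P(\mathcal E_{sec}>\Delta)\le K\Big(\frac{L\log\log M}{T}+ne^{-cT}\Big).
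$$

Greig and Venkataramanan [14] proposed estimating $\tau_t^2$ online. The obstruction in Theorem 2 disappears if such an estimate is slightly inflated. Let the *tempered decoder* run (1.2) with

$$
\tau_t^2=(1+\Delta)\|r^t\|^2/n .
$$

It decides from $\beta^{t+1}$ at the first $t$ for which $\|r^t\|^2/n\le1+\Delta/2$ or $t=\bar T-1$.

**Theorem 3.** Assume (1.3) and $\Delta\le c$, and let $\epsilon$ be as in Theorem 1. The tempered decoder satisfies

$$
\mathbb P(\mathcal E_{sec}>\epsilon)\le\exp\{-cn\Delta^2\min(\epsilon,\Delta^{3/2})\}.
$$

**Remarks.**

1. The conditions $\Delta\ge K_0\omega$ and $\epsilon\ge M^{-c\Delta^2}$ have the form used in [6], with possibly different constants. The conditions involving $L$ cost little, because (1.1) is trivial unless $L\epsilon^2$ is at least of order $(\log M)^{2T-1}$.

2. For $\epsilon\ge\Delta$, Theorem 1 gives an exponent $cL\Gamma$. This exceeds the order $L\Delta^2$ of [2] by the factor $\min\{1/\Delta,\Delta\sqrt{\log M}\}$.

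3. The bounds do not match when $\Delta\ll(\log M)^{-1/4}$. The converse concerns the stopping time $T$ above, and does not cover $\epsilon>c\sqrt\Delta$.

### A. Effect of the section size

For fixed $L$ and $R$, the exponent in (1.1) falls like $(\log M)^{1-2T}$. The exponents in Theorem 1 are non-decreasing in $M$ within the range (1.3). Our constants are not explicit, so this makes no prediction at the sizes simulated in [6], [14].

### B. Error exponent

Fix $\Delta$ and $\epsilon$ with $\Delta\le\epsilon\le c\sqrt\Delta$, and let $L,M\to\infty$ subject to (1.3). Every limit point of $-n^{-1}\log\mathbb P(\mathcal E_{sec}>\epsilon)$ lies between $ce^{-K/\Delta}$ and $Ke^{-c/\Delta}$. Hence the decoder of [6] obeys no bound of the form $\exp\{-cn\epsilon^a\Delta^b\}$. For the tempered decoder, the limit points are at least $c\Delta^{7/2}$.

### C. Gap from capacity

Take $M=L^{\mathsf a}$, a fixed $\epsilon$, and $\Delta=K_0\omega$. The exponent obtained in [6, Sec. III-C] is $n\exp\{-O(\sqrt{\log n\log\log n})\}$. Theorem 1 gives an exponent of order $n(\log\log n)^{3/2}/(\log n)^2$.

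## IV. Proofs of Theorems 1 and 3

We fix a large constant $K_1$ and then a small constant $\kappa$. The constants in Lemmas 1–6 do not depend on $\kappa$. In Lemmas 2–6, $T$ can be any integer up to $\bar T$, and $K_1\omega\le\eta\le\kappa\Delta$.

### A. Definitions and a conditional distribution lemma

By symmetry, assume that column $j=1$ is sent in every section. Treat the noise as an extra column with index $0$:

$$
\tilde A=[\,w/\sqrt n\mid A\,],\quad x=(1,\beta_0/\sqrt n),\quad x^t=(0,\beta^t/\sqrt n),\quad q^t=x-x^t,\quad z^t=r^t/\sqrt n .
$$

With $b_t=(P-\|x^t\|^2)/\tau_{t-1}^2$, $b_0=0$ and $p^0=0$, the decoder is

$$
z^t=\tilde Aq^t+b_tz^{t-1},\qquad s^t=x^t+\tilde A^*z^t,\qquad p^{t+1}_{\ell j}\propto\exp\{n\sqrt{P_\ell}\,s^t_{\ell j}/\tau_t^2\}.
$$

Let $V=[v_0|\cdots|v_{T-1}]$ and $E=[e_0|\cdots|e_{T-1}]$ be the Gram–Schmidt orthonormalizations of $(q^t)$ and $(z^t)$. In case of linear dependence, continue them by a fixed measurable rule.

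Let $G\in\mathbb R^{(ML+1)\times T}$ and $H\in\mathbb R^{n\times T}$ have i.i.d. standard normal entries, with columns $G_k$ and $H_k$. Denote the rows of $G$ by $g_0$ and $g_{\ell j}$. Let $\tilde H_k$ be the part of $H_k$ orthogonal to $e_0,\dots,e_{k-1}$. Set $\Xi_{ik}=\langle v_i,G_k\rangle\mathbf 1\{i\le k\}$, $\ \tilde G=G-V\Xi$, and

$$
\delta_0=n^{-1/2}(\|\Xi\|_F+\|g_0\|)+\|n^{-1}\tilde H^*\tilde H-I\|_{op}.
$$

**Lemma 2.** Replacing $\tilde A$ by $n^{-1/2}(\tilde HV^*+E\tilde G^*)$ gives a recursion that reads $H_0,G_0,H_1,G_1,\dots$ in this order and has the law of the first $T$ AMP iterations. Moreover, $\mathbb P(\delta_0>\delta)\le e^{KT^2-n\delta^2/K}$ for $\delta\le1$.

*Proof.* Reveal $\tilde Av_0,\tilde A^*e_0,\tilde Av_1,\dots$ in turn. Each query is determined by the earlier answers. The part of $\tilde A$ orthogonal on both sides to the past queries therefore remains an independent Gaussian matrix. So the new parts of the answers have the conditional laws of $\tilde H_k/\sqrt n$ and $\tilde G_k/\sqrt n$.

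The $T^2$ variables $\langle v_i,G_k\rangle$ $(i\le k)$ and $\langle e_i,H_k\rangle$ $(i<k)$ are i.i.d. standard normal. Thus $\|\Xi\|_F^2+\|H-\tilde H\|_F^2\sim\chi^2_{T^2}$. The singular values of $H$ lie within $\sqrt T+s$ of $\sqrt n$ except with probability $2e^{-s^2/2}$ [15]. These facts give the tail bound. ∎

We work with this recursion from now on. Writing $\mathsf H=n^{-1/2}\tilde HV^*$ and $\alpha^t=E^*z^t$, it becomes

$$
z^t=\mathsf Hq^t+\zeta^t,\qquad\zeta^t=E(b_t\alpha^{t-1}+n^{-1/2}\tilde G^*q^t),\tag{4.1}
$$

$$
s^t=x+n^{-1/2}G\alpha^t+\xi^t,\qquad\xi^t=\mathsf H^*z^t-q^t-n^{-1/2}V\Xi\alpha^t.\tag{4.2}
$$

Here $\zeta^t\in\operatorname{span}(e_0,\dots,e_{t-1})$ and $\xi^t\in\operatorname{span}(v_0,\dots,v_t)$. Define

$$
a_t=1+\xi^t_0,\quad\rho_t=\|z^t\|,\quad u^t=\alpha^t/\rho_t,\quad\phi_t=\rho_t/a_t,\quad\chi_t=\tau_t^2/\rho_t,
$$

and put $\psi_t=(u^t,\phi_t,\chi_t)$ and $\lambda_t=\log(\phi_t/\chi_t)$.

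### B. A single step without memory

Let $\mathcal P$ be the set of $\psi=(u,\phi,\chi)$ with $u$ a unit vector in $\mathbb R^T$ and $\phi,\chi\in[1/2,2e^{\mathcal C}]$. For $\psi\in\mathcal P$, set

$$
Z_{\ell j}=\langle g_{\ell j},u\rangle,\quad m_\ell=\theta_\ell/\phi-1,\quad\lambda=\log(\phi/\chi),\quad\gamma_\ell=\mu\theta_\ell/\chi=\mu(1+m_\ell)e^\lambda .
$$

Note that $\gamma_\ell\asymp\mu$. Define probability vectors by

$$
\bar p_{\ell j}\propto\exp\{\gamma_\ell(Z_{\ell j}+\mu(1+m_\ell)\mathbf 1\{j=1\})\}.
$$

Then $\bar p(\psi_t)$ is what step $t$ would produce if $\xi^t$ were equal to $(a_t-1)x$.

Let $d_\ell=1-\bar p_{\ell1}$, and $\pi_{\ell j}=\bar p_{\ell j}/d_\ell$ for $j\ge2$. Let $\bar q$ be the associated error vector: $\bar q_0=1$ and $\bar q_{\ell j}=\sqrt{P_\ell}(\mathbf 1\{j=1\}-\bar p_{\ell j})$. Define

$$
Q_\ell=P_\ell d_\ell^2(1+\|\pi_\ell\|^2),\qquad Q=\|\bar q\|^2=1+\sum_\ell Q_\ell,\qquad F=\sum_\ell P_\ell d_\ell^2\|\pi_\ell\|^2,
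$$

$$
\bar\zeta=\frac u\chi\sum_\ell P_\ell(1-\|\bar p_\ell\|^2)+\frac{G^*\bar q}{\sqrt n},\qquad U=|\langle\bar\zeta,u\rangle|,\qquad W=\|(I-uu^*)\bar\zeta\|.
$$

Thus $F$ is the energy placed on wrong columns, and $\bar\zeta$ is what the Onsager term fails to cancel. For deterministic $\psi$, write $\bar Q_\ell(\psi)=\mathbb EQ_\ell(\psi)$.

Finally, let $N_\ell=\max_j\|g_{\ell j}\|$ and

$$
\Phi_\ell(\gamma)=\log\sum_{j\ge2}e^{\gamma Z_{\ell j}},\quad\bar\Phi(\gamma)=\gamma\mu+\tfrac12(\mu-\gamma)_+^2,\quad S_\ell=\sup_{0\le\gamma\le5e^{\mathcal C}\mu}|\Phi_\ell(\gamma)-\bar\Phi(\gamma)| .
$$

Section $\ell$ is *$\eta$-regular for $u$* if

$$
N_\ell\le(1+\eta)\mu,\qquad|Z_{\ell1}|\le\eta\mu,\qquad S_\ell\le\eta^2\mu^2 .
$$

It is regular for a list of directions if it is regular for each of them. The *weight* of a set $J$ of sections is $L^{-1}\sum_{\ell\in J}(1+N_\ell/\mu)$.

**Lemma 3.** For fixed $u$, a section fails to be $(\eta/2)$-regular with probability at most $e^{-\eta^2\mu^2/K}\le\mu^{-20}$. For $\psi\in\mathcal P$, an $\eta$-regular section satisfies (a)–(c).

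(a) If $|m_\ell|\ge K(\eta+\lambda^2)$, then $|d_\ell-\mathbf 1\{m_\ell<0\}|\le e^{-|m_\ell|\mu^2/K}\le\mu^{-20}$.

(b) $\pi_{\ell j}\le\exp\{\gamma_\ell(Z_{\ell j}-\mu)+\eta^2\mu^2\}$. If $\gamma_\ell\le(1-3\eta)\mu$, then $\|\pi_\ell\|^2\le\mu^{-20}$.

(c) $|\sum_{j\ge2}\pi_{\ell j}Z_{\ell j}-\min(\gamma_\ell,\mu)|\le3\eta\mu$, and $\max_{j\ge2}Z_{\ell j}\ge(1-2\eta^2)\mu$.

(d) If the sections that are not $\eta$-regular have weight at most $\eta$, and $\|g_0\|\le\eta\sqrt n$, then

$$
Q=D(\phi)+F+O(\eta+\lambda^2),\qquad U=O(F+\eta+\lambda^2),\qquad F=O(\eta+|\lambda|).
$$

**Lemma 4.** Fix $\psi\in\mathcal P$ and put $\nu=\omega^2+\lambda^2$. Then

$$
\mathbb EF=O(\nu),\qquad\sum_\ell\operatorname{Var}Q_\ell=O\big((\nu+1/\mu)/L\big).
$$

For $i=1,2$, the quantity $1+\sum_\ell P_\ell\,\mathbb Ed_\ell^{\,i}$ equals $D(\phi)+O(\nu+1/\mu)$. It equals $(1-\Delta)\phi^2+O(\nu)$ if $(1+\Delta/20)\theta_L\le\phi\le(1-\Delta/20)\theta_1$.

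These lemmas are proved in Appendices A and B.

### C. The concentration lemma and the main lemma

For $k<t_1$, let $\mathcal W_k=\{\ell:|\theta_\ell/\tau_k-1|\le\Delta/10\}$, with $\tau_k$ from state evolution. These windows are disjoint by Lemma 1(a). Put $Y_k(\psi)=\sum_{\ell\in\mathcal W_k}(Q_\ell(\psi)-\bar Q_\ell(\psi))$. Define four events:

- $\mathcal A_1$: for every list of $T$ directions, the sections that are not $\eta$-regular have weight at most $\delta$.
- $\mathcal A_2$: $\delta_0\le\delta$, and $W(\psi)\le\delta$ for all $\psi\in\mathcal P$.
- $\mathcal A_3$: $F(\psi)\le\eta+K\lambda^2$ for all $\psi\in\mathcal P$.
- $\mathcal A_4$: $|\sum_{k\le t}(1-\Delta)^{t-k}Y_k(\psi^{(k)})|\le\eta$ for all $t<\min(t_1,T)$ and all $\psi^{(0)},\dots,\psi^{(t)}\in\mathcal P$ with $|\lambda|\le\Delta$.

**Lemma 5.** For $e^{-\eta^2\mu^2/K}\le\delta\le1$, we have $\mathbb P(\mathcal A_i^c)\le n^{KT^2}e^{-r_i/K}$, where

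$$
r_1=n\eta^2\delta,\qquad r_2=n\delta^2,\qquad r_3=L\eta,\qquad r_4=L\Gamma\eta^2/\Delta^2 .
$$

The proof is in Appendix D. By (1.3), $T^2\log n\le K\mu^2\log L=o(\sqrt L)$ as $M\to\infty$, and $L\mu^{-3}\ge c\sqrt L$. Every application below has $r_i\ge c\sqrt L$, so the prefactor can be absorbed.

Call $\psi\in\mathcal P$ *steady* if $\lambda^2\le\kappa\Delta$, $F\le\kappa\Delta$ and $W\le\kappa\Delta^{3/2}$. For $\mu^{-2}\le\delta\le\kappa\Delta^{3/2}$, let $\mathcal H_t$ denote the following conditions:

- $\delta_0\le\delta$, and the sections that are not $\kappa\Delta$-regular for $u^0,\dots,u^{t-1}$ have weight at most $\delta$.
- $\psi_0,\dots,\psi_{t-1}$ are steady, and $\phi_k\ge(1+\Delta/20)\theta_L$ for $k<t-1$.

The main lemma is deterministic. It holds for any choice of the $\tau_t$, and its constants do not depend on $t$.

**Lemma 6.** Suppose that $t<T$ and $\mathcal H_t$ holds.

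(a) $a_0=1+O(\delta)$ and $\phi_0^2=1+P+O(\delta)$. For $t\ge1$, with $Q,U,W$ evaluated at $\psi_{t-1}$,

$$
\|q^t\|^2=Q+O(\delta),\quad a_t=1+O(U+W+\delta),\quad\phi_t^2=Q+O(\Delta U+W+\delta).
$$

In particular, $a_t=1+O(\kappa\Delta)$ and $\phi_t^2=D(\phi_{t-1})+O(\kappa\Delta)$.

(b) $u^t_t\ge\sqrt\Delta/K_2$ for a constant $K_2$. Call $g\in\mathbb R^T$ *active* at step $k$ if $\langle g,u^k\rangle>(1-\Delta/(16K_2^2))\mu$. A vector of norm at most $(1+\kappa\Delta)\mu$ is active at no more than one of the steps $0,\dots,t$.

(c) If also $\lambda_t^2\le\kappa\Delta$, then $\psi_t\in\mathcal P$, and every section that is $\kappa\Delta$-regular for $u^0,\dots,u^t$ satisfies

$$
\|p_\ell^{t+1}-\bar p_\ell(\psi_t)\|_1\le\mu^{-10}.
$$

If such a section has $m_\ell\le-\Delta/100$, then the largest entry of $p^{t+1}_\ell$ is not the first.

The proof is in Section VI. Write $l_t=\phi_t^2-\tau_t^2$ for the lag.

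**Lemma 7.** There is a constant $\kappa'>0$ with the following property. Let $K_1\omega\le\eta\le\kappa'\Delta$ and $\delta=\eta\Delta$. On $\bigcap_i\mathcal A_i$, for every $t<T$, the decoder of Section I-B satisfies $\mathcal H_t$ and

$$
|\phi_t-\tau_t|+|\chi_t-\tau_t|\le K\eta .
$$

This event fails with probability at most $\exp\{-cL\Gamma(\eta/\Delta)^3\}$.

*Proof.* The probability bound follows from Lemma 5, since $\Gamma\le\min(\Delta,\Delta^4\mu^2)$ and $\Gamma(\eta/\Delta)^3\ge\mu^{-3}$.

We prove the bound $B\eta$ by induction, where $B$ is a large constant and $B^2\kappa'\le\kappa^2$. No constant below depends on $B$. The case $t=0$ is Lemma 6(a).

Suppose the claim holds up to $t\le T-2\le t_1$. For $k\le t$, we have $\lambda_k^2\le\eta\Delta$. By $\mathcal A_2$, $\mathcal A_3$ and Lemma 3(d), $F,U=O(\eta)$ and $W\le\eta\Delta$ at $\psi_k$. Also $\phi_k\ge(1+\Delta/20)\theta_L$ if $k<t_1$. Hence $\mathcal H_{t+1}$ holds, and

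$$
a_{k+1}=1+O(\eta),\qquad\phi_{k+1}^2=Q(\psi_k)+O(\eta\Delta).
$$

Let $k<t_1$ and $\ell\notin\mathcal W_k$. Then $|m_\ell|\ge\Delta/20$, and $\gamma_\ell\le(1-\Delta/20)\mu$ if $m_\ell<0$. By Lemma 3, $\bar Q_\ell=P_\ell(\mathbf 1\{m_\ell<0\}+O(\mu^{-20}))$. The same holds for $Q_\ell$ if the section is regular. Lemmas 4 and 1(a) therefore give

$$
l_{k+1}=(1-\Delta)l_k+Y_k(\psi_k)+O(\eta\Delta).
$$

Summing this recursion and using $\mathcal A_4$ gives $l_{k+1}=O(\eta)$. If $t=t_1$, then Lemma 3(d) gives $l_{t+1}=D(\phi_t)-D(\tau_t)+O(\eta)=O(\eta)$. Since $\chi_{t+1}=\tau_{t+1}^2/(a_{t+1}\phi_{t+1})$, the induction closes for large $B$. ∎

### D. Proof of Theorem 1

Let $\mathcal G$ be the event that $\mathcal H_{T-1}$ holds with $\delta=\kappa\Delta^{3/2}$ and

$$
|\phi_{T-1}-\tau_{T-1}|+|\chi_{T-1}-\tau_{T-1}|\le\kappa\Delta .
$$

On $\mathcal G$, Lemma 1(b) gives $m_\ell\ge\Delta/K$ for all $\ell$ at the last step. By Lemmas 3(a) and 6(c), every $\kappa\Delta$-regular section is decoded correctly. Lemma 5 for $\mathcal A_1$, with $\eta=\kappa\Delta$ and $\delta=\epsilon$, now gives

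$$
\mathbb P(\mathcal E_{sec}>\epsilon)\le e^{-cn\epsilon\Delta^2}+\mathbb P(\mathcal G^c).
$$

Lemma 7 with $\eta=\kappa'\Delta$ gives $\mathbb P(\mathcal G^c)\le e^{-cL\Gamma}$.

For a second bound, take $\eta=e^{-B/\Delta}$ with $B$ a large constant. If $\eta<K_1\omega$, then $ne^{-10B/\Delta}\le L\Gamma$ and the proof is complete. Otherwise, work on $\mathcal A_1\cap\mathcal A_2$ with $\delta=\eta\Delta$, and put $X_t=|\phi_t-\tau_t|+|\chi_t-\tau_t|$.

As long as $X_0,\dots,X_t\le\kappa^2\Delta$, Lemma 3(d) shows that $\mathcal H_{t+1}$ holds. Together with Lemmas 6(a) and 1(a), it also gives $X_{t+1}\le K(X_t+\eta)$. Since $X_0=O(\eta)$ and $T\le K/\Delta$, a large $B$ ensures $X_t\le\kappa^2\Delta$ for all $t<T$. Hence

$$
\mathbb P(\mathcal G^c)\le\exp\{-cn\eta^3\Delta\}\le\exp\{-cne^{-10B/\Delta}\}.
$$

Taking the smaller of the two bounds proves the theorem. ∎

### E. Proof of Theorem 3

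Take $T=\bar T$, $\eta=\kappa\Delta$ and $\delta=\kappa\Delta^{3/2}$. The event $\mathcal A_1\cap\mathcal A_2$ fails with probability at most $e^{-cn\Delta^{7/2}}$. We show that on this event $\mathcal H_t$ holds at every step that is reached.

Assume $\mathcal H_t$. Then $\lambda_t=-\log((1+\Delta)a_t)\in[-2\Delta,-3\Delta/4]$. Each section therefore has $m_\ell\ge\Delta/4$ or $\gamma_\ell\le e^{-\Delta/2}\mu$. By Lemma 3(a),(b), $F(\psi_t)=O(\delta)$. So $\psi_t$ is steady when $\Delta$ is small.

If the decoder continues, then $\phi_t^2\ge1+\Delta/3$. For $t\ge1$, Lemma 6(a) and (2.1) then give $\phi_{t-1}\ge(1+\Delta/20)\theta_L$ and $\phi_t\le(1-\Delta/3)\phi_{t-1}$. This proves $\mathcal H_{t+1}$, and shows that the residual test succeeds before step $\bar T-1$.

At that step $\phi_t^2\le1+0.6\Delta$, so all $m_\ell\ge\Delta/10$. Every regular section is decoded correctly, and we finish as in Theorem 1. ∎

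## V. Proof of Theorem 2

We map each typical pair $(G,H)$ to a pair $(G',H)$ on which the decoder fails, and bound the change in Gaussian density.

Set $\eta=K_1\omega$. We choose constants $B_1,k_0,B_2,\kappa_1,B_3$ in this order, with $B_2^2\kappa_1\le\kappa^2$, and then the constant $c$ of the theorem. In Steps 1–3, $K$ and $O(\cdot)$ do not depend on these choices. The hypothesis implies $\Delta\le\epsilon\le c^2$.

### A. Step 1: The perturbation

Let $f_*=\kappa_1\Delta$ and $t_2=t_1-\lceil B_3\epsilon/f_*\rceil$. By Lemma 1, $t_2\ge1/(K\Delta)$. Put

$$
f_t=f_*\min\{1,e^{(t-t_2)/k_0}\}.
$$

Let $t_0\le t_2$ be the first $t\ge0$ with $f_t\ge B_1\eta$. Write $f=f_{t_0}$, and redefine $f_t=f$ for $t<t_0$. With $\Sigma_t=\sum_{t_0\le k<t}f_k$, we have

$$
f\le\max\{eB_1\eta,\ e^{-t_2/k_0}\},\qquad B_3\epsilon\le\Sigma_{t_1}\le(B_3+k_0+1)\epsilon\le1.\tag{5.1}
$$

Let $\upsilon_t=B_2f$ for $t<t_0+k_0$, and $\upsilon_t=B_2\eta$ afterwards.

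We construct $G'$ column by column while running the recursion on $(G',H)$. All iterates in this section belong to that run. For $t_0\le t<t_1$, define

$$
I_t=\{\ell:e^{-2f_t}\le\theta_\ell/\|q^t\|\le e^{-f_t}\},\qquad h_t=\frac{\mu\upsilon_t^2}{\max\{u^t_t,\sqrt\Delta/K_2\}} .
$$

For other $t$, let $I_t=\emptyset$. For each $\ell\in I_t$, let $j^*$ be the smallest maximizer of $\langle g_{\ell j},u^t\rangle$ over $j\ge2$, using the rows of $G$. Add $h_t$ to entry $(\ell,j^*)$ of $G_t$. The result is $G'_t$.

The quantities $I_t,h_t,u^t$ are determined before $G_t$ is read. Since $u^t_t\ge0$, the shift preserves each maximizer. Given the past, $G_t\mapsto G_t'$ is therefore an injective piecewise translation. By Fubini's theorem, $\Psi:(G,H)\mapsto(G',H)$ is injective and preserves Lebesgue measure.

We always have $|I_t|\le KLf_t$ and $h_t\le K\mu B_2^2f^2/\sqrt\Delta$. Hence

$$
\max_{\ell,j}\|g'_{\ell j}-g_{\ell j}\|\le f\mu,\qquad n^{-1/2}\|G'-G\|_F\le f\sqrt\Delta .\tag{5.2}
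$$

Let $\Omega$ be the event on which both of the following hold:

- $(G,H)$ lies in the event of Lemma 7.
- $\delta_0\le\eta\Delta$ when it is computed from $(G,H)$ with the bases $V,E$ of the perturbed run.

The tail bound of Lemma 2 applies to the second condition with the same proof. Thus $\mathbb P(\Omega)\ge1/2$. We work on $\Omega$.

Call a section *good* if it is $\eta$-regular with respect to $G$ for $u^0,\dots,u^{T-1}$. Take $\delta=2f\sqrt\Delta$. By $\mathcal A_1$ and (5.2), the perturbed run has $\delta_0\le\delta$, and the other sections have weight at most $2\eta\Delta\le\delta$ with respect to $G'$.

### B. Step 2: Growth of the lag

Primes denote one-step quantities computed from $G'$ at $\psi_t$. Unprimed ones are computed from $G$ at the same $\psi_t$. We prove the following for $t\le t_1$, by induction.

(i) $\mathcal H_t$ holds. For a constant $K_3$, both $l_t$ and $\lambda_t$ lie in $[\Sigma_t/K_3-K_3f_t,\ K_3(\Sigma_t+f_t)]$.

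(ii) Good sections are $\kappa\Delta$-regular for $u^t$ with respect to $G'$. Also $\lambda_t^2\le f_t/B_1$, and

$$
F',U'=O(f_t),\qquad W'=O(f_t\sqrt\Delta),\qquad Q'=D(\phi_t)+F'+O(f_t/B_1).
$$

If $t_0\le t<t_1$, then $F'\ge f_t/K$.

*Proof of (i) from the earlier steps.* By (ii), the earlier $\psi_k$ are steady. By (i), they satisfy $\phi_k\ge(1+\Delta/20)\theta_L$. So $\mathcal H_t$ holds. Lemmas 6(a) and 1(a) give

$$
l_{k+1}=(1-\Delta)l_k+F'(\psi_k)+O(f_k/B_1+f_k\sqrt\Delta),\qquad k<t .
$$

Before $t_0$ the run is unperturbed, so $l_k=O(\eta)$ by Lemma 7. It follows that $l_{t_0}=O(f)$. For $k\ge t_0$ and large $B_1$, the increment $l_{k+1}-(1-\Delta)l_k$ lies in $[f_k/K,Kf_k]$. Since $(1-\Delta)^T\ge1/K$, summation gives the bounds on $l_t$. Those on $\lambda_t=\log(\phi_t^2/\tau_t^2)+\log a_t$ follow from $a_t=1+O(f_t)$.

*Proof of (ii).* For $t\le t_2$, we have $\Sigma_t\le k_0f_t$. For $t>t_2$, we have $f_t=\kappa_1\Delta$ and (5.1). In both cases, (i) gives $\lambda_t^2\le f_t/B_1$ when $c$ is small. By $\mathcal A_2$, $\mathcal A_3$ and Lemma 3(d), the displayed estimates in (ii) hold for the unprimed quantities. It remains to compare $G'$ with $G$.

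Consider a good section. A row shifted at an earlier step was active at that step, by Lemma 3(c). By Lemma 6(b) and (5.2), its inner product with $u^t$ is at most $(1-\Delta/K)\mu$, both before and after the shift. For every $\gamma$ in the range defining $S_\ell$, its term divided by $e^{\Phi_\ell(\gamma)}$ is at most

$$
\exp\{-\gamma\mu\Delta/K-\tfrac12(\mu-\gamma)_+^2+\eta^2\mu^2\}\le e^{-\Delta\mu^2/K}.
$$

There are at most $T$ such rows. Later shifts do not affect inner products with $u^t$. The current shift raises $Z_{\ell j^*}$ by $\mu\upsilon_t^2$. Hence $S'_\ell\le S_\ell+1+K\mu^2\upsilon_t^2$, which with (5.2) proves regularity. Up to $\mu^{-10}$ in the $\ell_1$ norm, we also obtain:

- $\bar p_\ell'=\bar p_\ell$ if $\ell\notin I_t$;
- $\pi'_\ell$ is a mixture of $\pi_\ell$ and the point mass at $j^*$ if $\ell\in I_t$.

Now let $t_0\le t<t_1$. Lemma 6(a) gives $\phi_t=\|q^t\|+O(f_t\sqrt\Delta)$. By (i), the interval defining $I_t$ lies in $[\theta_L,\theta_1]$, so the good sections of $I_t$ have total power of order $f_t$. They satisfy $-3f_t\le\log(1+m_\ell)\le-f_t/2$. By Lemma 3(a), $d_\ell$ and $d'_\ell$ are $1-O(\mu^{-10})$.

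On $I_t$ we have $(1-\gamma_\ell/\mu)_+\le(3f_t-\lambda_t)_+$. For $t<t_0+k_0$ this is $O(f)$. For later $t$ it is zero: then $\Sigma_t\ge k_0f_t/e$, and we choose the integer $k_0\ge eK_3(K_3+3)$. For large $B_2$, Lemma 3(c) now gives

$$
\gamma_\ell(Z_{\ell j^*}+\mu\upsilon_t^2)-\Phi_\ell(\gamma_\ell)\ge\gamma_\ell\mu(\upsilon_t^2-2\eta^2)-\tfrac12(\mu-\gamma_\ell)_+^2-\eta^2\mu^2\ge0 .
$$

Thus $\pi'_{\ell j^*}\ge1/3$, and $F'\ge f_t/K$.

By Lemma 3(c), both $g_{\ell j^*}$ and $\sum_j\pi_{\ell j}g_{\ell j}$ have inner product at least $(1-\Delta)\mu$ with $u^t$. Their norms are at most $(1+\eta)\mu$. Their components orthogonal to $u^t$ are therefore $O(\mu\sqrt\Delta)$.

Since $\sqrt{P_\ell/n}\asymp1/(L\mu)$, the good sections of $I_t$ change $F$ and $U$ by $O(f_t)$, and $W$ by $O(f_t\sqrt\Delta)$. All other sections change them by $O(\eta\Delta)$. Replacing the factor $G^*$ by $G'^*$ in $\bar\zeta$ adds $O(f\sqrt\Delta)$, by (5.2). Finally, $Q'-F'=Q-F+O(\eta\Delta)$. These comparisons also hold when $I_t=\emptyset$, and they prove (ii).

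### C. Step 3: The decoder fails

Recall that $T-1\in\{t_1,t_1+1\}$. Step 2 gives $\mathcal H_{T-1}$. By Lemmas 6(a) and 1(a), one further step changes $\phi$ and $\lambda$ by $O(\Delta)$. Hence $\lambda_{T-1}^2\le\kappa\Delta$ and

$$
\phi_{T-1}^2\ge\theta_L^2+B_3\epsilon/K-K\Delta .
$$

For large $B_3$, more than $\epsilon L$ good sections have $m_\ell\le-\Delta/100$. By Lemma 6(c), all of them are decoded incorrectly.

### D. Step 4: The change in density

Constants may now depend on all the earlier choices. In a good section of $I_t$, the orthogonal bound above and Lemma 6(b) show that coordinate $t$ of $g_{\ell j^*}$ is at most $K\mu u^t_t$. Its shift therefore increases $\frac12\|G\|_F^2$ by at most

$$
K\mu u^t_th_t+h_t^2/2\le K\mu^2\upsilon_t^2 .
$$

The other sections contribute at most $KL\eta\Delta\,\mu h_t\le KLf_t\mu^2\upsilon_t^2$ at step $t$. By (5.1),

$$
\begin{aligned}
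\tfrac12(\|G'\|_F^2-\|G\|_F^2)&\le Kn\sum_{t_0\le t<t_1}f_t\upsilon_t^2\le Kn(f^3+\omega^2\epsilon)\\
&\le K(L\epsilon\log\log M+ne^{-c/\Delta}).
\end{aligned}
$$

Since $\Psi$ is injective and preserves Lebesgue measure,

$$
\mathbb P(\mathcal E_{sec}>\epsilon)\ge\mathbb P(\Psi(\Omega))=\mathbb E\big[\mathbf 1_\Omega\,e^{-(\|G'\|_F^2-\|G\|_F^2)/2}\big].
$$

Together with $\mathbb P(\Omega)\ge1/2$, this proves the theorem. ∎

## VI. Proof of Lemma 6

We use induction on $t$, with two additional claims.

(d) $\|\xi^t\|\le\Delta$, and $\xi^t=(a_t-1)x+\sum_{k<t}c_{tk}(x^{k+1}-x^k)$ with $|c_{tk}|\le\sqrt\kappa\,\Delta$.

(e) In the setting of (c), $p^{t+1}_{\ell j}\le\mu^{-20}$ whenever $j\ge2$ and $g_{\ell j}$ is inactive at step $t$. If $|m_\ell|\ge\Delta/100$, then $|p^{t+1}_{\ell1}-\mathbf 1\{m_\ell>0\}|\le\mu^{-20}$.

For $t=0$, we have $\zeta^0=0$ and $u^0_0=1$, and $\xi^0$ is a multiple of $x$ of norm $O(\delta)$. This gives (a), (b) and (d). Step 3 below gives (c) and (e).

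Now let $t\ge1$, and assume all claims for earlier times. By (a) at those times, $\mathcal H_t$ and (2.1),

$$
\phi_{k+1}\le(1-\Delta/3)\phi_k,\qquad k<t-1.\tag{6.1}
$$

In this section, "regular" means $\kappa\Delta$-regular for the directions under consideration.

### A. Step 1: The scalar recursion

Replace $p^t_\ell$ by $\bar p_\ell(\psi_{t-1})$ in one section. This changes $\|q^t\|^2$ and $b_t\alpha^{t-1}+n^{-1/2}G^*q^t$ by at most $K(1+N_\ell/\mu)\|p^t_\ell-\bar p_\ell\|_1/L$. By (c) at time $t-1$ and (4.1),

$$
\|q^t\|^2=Q+O(\delta),\qquad\zeta^t=\iota z^{t-1}+O(W+\delta),
$$

where $|\iota|=U/\rho_{t-1}$. By Lemma 3(d), $\iota=O(\kappa\Delta)$.

Equation (4.2) gives $\xi^t=\mathsf H^*\zeta^t+O(\delta)$ and $\mathsf H^*z^{t-1}=q^{t-1}+\xi^{t-1}+O(\delta)$. Hence

$$
\xi^t=\iota(q^{t-1}+\xi^{t-1})+\xi',\qquad\|\xi'\|=O(W+\delta),\tag{6.2}
$$

with $\xi'\in\operatorname{span}(v_0,\dots,v_t)$. In particular, $\|\xi^t\|\le\Delta$. Coordinate $0$ gives $a_t=1+\iota a_{t-1}+O(W+\delta)$.

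We claim that $\langle q^t,q^{t-1}-q^t\rangle=O(\Delta)$. By steadiness, the wrong-column parts of $q^t$ and $q^{t-1}$ have squared norm $O(\Delta)$. For the correct columns, take a regular section with $|\theta_\ell/\phi_{t-1}-1|\ge\Delta/100$. By (e) and (6.1), either $p^t_{\ell1}\ge1-\mu^{-20}$, or both $p^t_{\ell1}$ and $p^{t-1}_{\ell1}$ are at most $\mu^{-20}$. The remaining sections have total power $O(\Delta)$. This proves the claim.

Consequently,

$$
\begin{aligned}
\rho_t^2&=\|q^t\|^2+2\iota\langle q^t,q^{t-1}+\xi^{t-1}\rangle+O(\iota^2+W+\delta)\\
&=(1+2\iota)\|q^t\|^2+O(\Delta U+W+\delta).
\end{aligned}
$$

Also $a_t^2=1+2\iota+O(\Delta U+W+\delta)$. The factor $1+2\iota$ cancels in $\phi_t^2=\rho_t^2/a_t^2$. With Lemma 3(d), this proves (a). It also gives

$$
\phi_t\le(1-\Delta/3)\max\{\phi_{t-1},\theta_L\}.\tag{6.3}
$$

### B. Step 2: From norms to coefficients

Let $J_0$ consist of the regular sections with $\theta_\ell\ge(1+\Delta/4)\phi_0$. For $1\le k<t$, let $J_k$ consist of those with

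$$
1-\Delta/25\le\theta_\ell/\phi_{k-1}\le1-\Delta/50 .
$$

By $\mathcal H_t$ and (2.1), each $J_k$ has power at least $\Delta/K$. By (e) and (6.1), $p^{i+1}_{\ell1}=\mathbf 1\{i\ge k\}+O(\mu^{-20})$ for $\ell\in J_k$ and $i<t$.

Consider any $v=c_*x+\sum_{k<t}c_k(x^{k+1}-x^k)$. Coordinate $0$ gives $|c_*|\le\|v\|$. For $\ell\in J_k$,

$$
v_{\ell1}/\sqrt{P_\ell}=c_*+c_k+O(T\mu^{-20}\max_i|c_i|).
$$

Summing $v_{\ell1}^2$ over $J_k$, for the index $k$ with the largest $|c_k|$, yields

$$
\max_k|c_k|\le K\|v\|/\sqrt\Delta .\tag{6.4}
$$

In particular, $q^0,\dots,q^t$ are linearly independent, so (6.4) applies to $\xi'$. By (6.2),

$$
|c_{tk}|\le2|\iota|+K(W+\delta)/\sqrt\Delta\le K\kappa\Delta\le\sqrt\kappa\,\Delta .
$$

This proves (d).

By (6.4), the distance $\langle v_t,q^t\rangle$ from $q^t$ to the span of its predecessors is at least $\sqrt\Delta/K$. Since $\tilde H_t$ is orthogonal to $e_0,\dots,e_{t-1}$, (4.1) gives

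$$
(1+\delta)\alpha^t_t\ge n^{-1/2}\langle\tilde H_t,z^t\rangle=\langle v_t,q^t\rangle+O(\delta).
$$

Thus $u^t_t\ge\sqrt\Delta/K_2$. For $k<i\le t$ we have $u^k_i=0$, and therefore $\|u^k+u^i\|\le2(1-\Delta/(8K_2^2))$. The Cauchy–Schwarz inequality gives the second part of (b).

### C. Step 3: Removing the memory

By (a) and $\lambda_t^2\le\kappa\Delta$, we have $\psi_t\in\mathcal P$. Fix a section that is regular for $u^0,\dots,u^t$, and drop its index. By (4.2) and (d), $p_j^{t+1}\propto\bar p_je^{\nu_j}$, where

$$
|\nu_j|\le K\sqrt\kappa\,\Delta\mu^2\sum_{k<t}|p_j^{k+1}-p_j^k| .
$$

The sum is at most $3$. For $j\ge2$, this follows from (e), because the row is active at most once. For $j=1$, it follows from (e) and (6.1): the margin $\theta/\phi_k-1$ increases with $k$, and has absolute value below $\Delta/100$ at most once. Hence

$$
\max_j|\nu_j|\le K\sqrt\kappa\,\Delta\mu^2.\tag{6.5}
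$$

By Lemma 3(b), an inactive wrong column has $\pi_j\le e^{-\Delta\mu^2/K}$. By Lemma 3(a), $|m|\ge\Delta/100$ implies $|\bar p_1-\mathbf 1\{m>0\}|\le e^{-\Delta\mu^2/K}$. For small $\kappa$, the perturbation (6.5) changes only the constant in these exponents. Since $\Delta\mu^2\ge\mu$, this proves (e).

If $m\le-\Delta/100$, Lemma 3(c) gives $\max_{j\ge2}\bar p_j\ge e^{\Delta\mu^2/K}\bar p_1$. With (6.5), this proves the last assertion of (c).

Call a wrong column *heavy* if $p_j^{k+1}>\mu^{-20}$ for some $k<t$. There are at most $T\mu^{20}$ heavy columns. Each was active at an earlier step, so it is inactive now. Their total contribution to $\sum_j\pi_je^{|\nu_j|}$ is therefore at most $\mu^{-15}$. Every other wrong column has $|\nu_j|\le\mu^{-15}$. Thus the conditional law of $p^{t+1}$ on the wrong columns is within $O(\mu^{-15})$ of $\pi$.

If $|m|\ge\Delta/100$, then $|p_1^{t+1}-\bar p_1|\le2\mu^{-20}$. Otherwise, (6.3), (6.1) and $\theta\ge\theta_L$ show that $\theta/\phi_k-1\le-\Delta/4$ for all $k<t$. Then (e) gives $|\nu_1|\le\mu^{-15}$. In both cases $\|p^{t+1}-\bar p\|_1\le\mu^{-10}$, which completes the induction. ∎

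## Appendix A: Proof of Lemma 3

We drop the section index where possible.

*The probability bound.* We prove it with $\eta$ in place of $\eta/2$; this affects only the constants. The condition on $Z_1$ is a Gaussian tail bound. The Chernoff bound for $\chi^2_T$ gives

$$
\mathbb P(N>(1+\eta)\mu)\le(4\mu)^Te^{-\eta\mu^2}\le e^{-\eta\mu^2/2},
$$

because $T\le K/\Delta$ and $\eta\Delta\mu^2\ge K_1^2\log\log M$.

For $S$, put $s=\eta^2\mu^2/(10e^{\mathcal C})$. When $\gamma\le\mu$, Markov's inequality gives $\mathbb P(\Phi(\gamma)>\bar\Phi(\gamma)+s)\le e^{-s}$. Apply this on a grid of $[0,\mu]$ with mesh at most $1$. By convexity, $\Phi\le\bar\Phi+s+1$ on $[0,\mu]$. For larger $\gamma$, use $\Phi(\gamma)\le(\gamma/\mu)\Phi(\mu)$.

For the lower bound, let $0\le h\le\mu-s/\mu$. The number of $j\ge2$ with $Z_j\ge h$ is binomial, with mean at least

$$
e^{(\mu^2-h^2)/2}/(K\mu)\ge e^{s/2}/(K\mu).
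$$

By Chebyshev's inequality, it is at least half its mean except with probability $K\mu e^{-s/2}$. Applying this on a grid of mesh at most $1$ gives, for every grid point $h$,

$$
\Phi(\gamma)\ge\gamma h+(\mu^2-h^2)/2-\log(K\mu).
$$

Now $\bar\Phi(\gamma)=\max_{h\le\mu}\{\gamma h+(\mu^2-h^2)/2\}$. We conclude that $S\le5e^{\mathcal C}s+\log(K\mu)\le\eta^2\mu^2$, except with probability $K\mu^2e^{-s/2}$. For large $K_1$, this proves the bound.

*(a)* In a regular section,

$$
\log\frac{1-d}{d}=\gamma\mu(m+Z_1/\mu)-\tfrac12(\mu-\gamma)_+^2+O(\eta^2\mu^2).\tag{A.1}
$$

For $m<0$, discard the middle term. For $m>0$, use $(\mu-\gamma)_+\le|\lambda|\mu$.

*(b)* The first bound follows from $\bar\Phi(\gamma)\ge\gamma\mu$. For $\gamma\le\mu$,

$$
\|\pi\|^2=e^{\Phi(2\gamma)-2\Phi(\gamma)}\le e^{3S-(\mu-\gamma)^2/2},
$$

which gives the second.

*(c)* We have $\sum_j\pi_jZ_j=\Phi'(\gamma)$ and $\bar\Phi'(\gamma)=\min(\gamma,\mu)$. Bound the derivative of the convex function $\Phi$ by its difference quotients with step $\eta\mu$. For the maximum, use $\mu\max_{j\ge2}Z_j\ge\Phi(2\mu)-\Phi(\mu)\ge\mu^2-2S$.

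*(d)* The estimate for $Q$ follows from (a). Call a section *critical* if $\gamma>(1-3\eta)\mu$ and $m<K(\eta+\lambda^2)$. Critical sections have $|\gamma/\mu-1|=O(\eta+|\lambda|)$, so their total power is $O(\eta+|\lambda|)$. Other regular sections have $d^2\|\pi\|^2\le\mu^{-20}$. This bounds $F$.

Since $\gamma_\ell\sqrt{P_\ell/n}=P_\ell/\chi$, direct expansion gives

$$
\langle\bar\zeta,u\rangle=\frac{\langle g_0,u\rangle}{\sqrt n}-\frac F\chi+\frac1\chi\sum_\ell P_\ell\Big[d_\ell(1-d_\ell)+d_\ell\Big(1+\frac{Z_{\ell1}-\Phi'_\ell(\gamma_\ell)}{\gamma_\ell}\Big)\Big].
$$

Irregular sections contribute $O(\eta)$ to the sum. By (a), the terms $d_\ell(1-d_\ell)$ contribute $O(\eta+\lambda^2)$. By (c), the remaining term equals $d_\ell(1-\mu/\gamma_\ell)_++O(\eta)$. This is $O(\eta+|\lambda|)$ in regular critical sections and $O(\eta)$ in the other regular ones. The bound on $U$ follows. ∎

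## Appendix B: Proof of Lemma 4

Take $\eta=K_1\omega$. In a regular section, (A.1) gives, for $i=1,2$,

$$
\mathbf 1\{m+Z_1/\mu\le-K\nu\}-2\mu^{-20}\le d^{\,i}\le\mathbf 1\{m+Z_1/\mu\le K\nu\}+\mu^{-20}.\tag{B.1}
$$

For the upper bound, note that $m+Z_1/\mu\ge0$ implies $(\mu-\gamma)_+\le(\eta+|\lambda|)\mu$. Taking expectations and summing gives

$$
1+\sum_\ell P_\ell\,\mathbb Ed_\ell^{\,i}=\mathbb ED(\phi(1-Z/\mu))+O(\nu),\qquad Z\sim\mathcal N(0,1).
$$

By (2.1), this is $D(\phi)+O(\nu+1/\mu)$. In the stated interior range, the argument of $D$ leaves $[\theta_L,\theta_1]$ with probability at most $\mu^{-20}$. The right side is then $(1-\Delta)\phi^2(1+\mu^{-2})+O(\nu)$, and $\mu^{-2}\le\nu$.

Gaussian integration by parts and Lemma 3(c) give

$$
\gamma(1-\mathbb E\|\pi\|^2)=\mathbb E\sum_j\pi_jZ_j\ge\min(\gamma,\mu)-K\omega\mu .
$$

Here the irregular event is handled by the Cauchy–Schwarz inequality. Thus $\mathbb E\|\pi\|^2=O(\sqrt\nu)$ in critical sections. Their total power is $O(\sqrt\nu)$, so $\mathbb EF=O(\nu)$.

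Finally, (B.1) gives

$$
\begin{aligned}
\operatorname{Var}Q_\ell&\le\mathbb E(Q_\ell-P_\ell\mathbf 1\{m_\ell<0\})^2\\
&\le KL^{-2}\big[\mathbb P(|m_\ell|\le|Z|/\mu+K\nu)+\mathbb Ed_\ell^2\|\pi_\ell\|^2+\mu^{-20}\big].
\end{aligned}
$$

Summing over $\ell$ proves the variance bound. ∎

## Appendix C: Proof of Lemma 1

State evolution is $\tau_{t+1}^2=1+\sum_\ell P_\ell\mathbb Ed_\ell$, evaluated at $\phi=\chi=\tau_t$. So (a) is Lemma 4, used in dimension one. It implies $t_1\le3\mathcal C/\Delta$ and $t_1+1\ge1/(K\Delta)$.

For $\gamma>\mu$ and $s\in[0,1]$, Jensen's inequality gives

$$
\mathbb Ed\le\mathbb E\Big(e^{-\gamma Z_1-\gamma^2}\sum_{j\ge2}e^{\gamma Z_j}\Big)^s\le e^{-s(\gamma^2-\mu^2)/2+s^2\gamma^2/2}.
$$

Put $b=\gamma^2/\mu^2$ and optimize over $s$. This gives

$$
\mathbb Ed\le M^{-(b-1)^2/(4b)}\le M^{-(\log b)^2/4}.
$$

By (a), $\tau_{t_1+1}^2\le(1+\Delta/10)^2+O(\omega)$. Hence $\log b\ge3\Delta/4$ in every section at step $t_1+1$, and $\mathbb Ed\le M^{-9\Delta^2/64}\le f_R(M)$. Thus $T\le t_1+2$.

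Now put $v=\sqrt{\kappa_2}\,\Delta/10$, and suppose that $\tau_t\ge e^{-v}\theta_L$. The sections with $\theta_\ell\le e^v\theta_L$ have power at least $v/K$, and satisfy $m_\ell\le3v$. In these sections, $d\ge1/2$ whenever $Z_1\le-4v\mu$ and $\max_{j\ge2}Z_j\ge(1-v)\mu$. By independence and Lemma 3(c), this event has probability at least $e^{-16v^2\mu^2}/K$. Therefore

$$
\tau_{t+1}^2-1\ge(v/K)M^{-\kappa_2\Delta^2/3}>Pf_R(M),
$$

by (1.3). It follows that $\tau_{T-1}<e^{-v}\theta_L$, which also gives $T-1\ge t_1$. ∎

## Appendix D: Proof of Lemma 5

All rows of $G$ have norm at most $n$, except with probability $e^{-n}$. On that event, $Z_{\ell j}$, $S_\ell$, $Q_\ell$, $F$ and $W$ are $n^K$-Lipschitz in $\psi$. So is $\bar Q_\ell$, because $\mathbb E\max_j|Z_{\ell j}|\le2\mu$. It therefore suffices to treat one fixed list of parameters with half the tolerance, and take a union bound over a net of $n^{KT^2}$ lists.

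*The event $\mathcal A_1$.* Let $X_\ell=1+N_\ell/\mu$ if section $\ell$ is not $(\eta/2)$-regular for the list, and $X_\ell=0$ otherwise. By Lemma 3, $\mathbb P(X_\ell>0)\le e^{-16s}$ for some $s=\eta^2\mu^2/K$.

The function $N_\ell$ is $1$-Lipschitz in $G$, with mean at most $\sqrt T+\mu\le2\mu$. Gaussian concentration gives $\mathbb Ee^{2s(1+N_\ell/\mu)}\le e^{8s}$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{sX_\ell}\le1+e^{-4s}$. By independence, $\mathbb P(\sum_\ell X_\ell>L\delta)\le e^{-sL\delta/2}$ for $\delta\ge e^{-s}$.

*The event $\mathcal A_2$.* The vector $\bar q$ is a function of $Gu$, which is independent of $G(I-uu^*)$. Also $\|\bar q\|^2\le1+2P$. Hence $nW^2$ is stochastically dominated by $(1+2P)\chi^2_T$. Lemma 2 bounds $\delta_0$.

*The event $\mathcal A_3$.* The quantity $F$ is a sum of independent terms in $[0,K/L]$. The Chernoff bound gives $\mathbb P(F>2\mathbb EF+\eta/4)\le e^{-L\eta/K}$. Lemma 4 bounds $\mathbb EF$.

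*The event $\mathcal A_4$.* The windows are disjoint, so the sum consists of independent centered terms, each bounded by $K/L$. By Lemma 4, its variance is at most

$$
KT(\Delta^2+1/\mu)/L\le K\Delta^2/(L\Gamma).
$$

Since $\eta\le\Delta^2/\Gamma$, Bernstein's inequality gives the tail bound $2\exp\{-L\Gamma\eta^2/(K\Delta^2)\}$. ∎
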